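# A tuning-free accelerated primal dual fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's accelerated primal dual fixed point method (APDFP) for $\min_x f(x)+g(Bx)$ attains the optimal rate $\mathcal O(LR^2/k^2+\|B\|GR/k)$ when its step size is matched to the unknown distance $R$ to a solution. We ask whether this matching can be avoided. With a predetermined schedule it cannot: every schedule loses a factor of order $\sqrt k$ for some $R$. With adaptive steps it can. We give a deterministic algorithm, built from PDFP steps, whose only parameters are $L$ and $\|B\|$. After $k$ oracle calls its error is $\mathcal O(LR^2/k^2+DR/k+D^2/(Lk^2))$, where $D\le\|B\|G$. There is no logarithmic factor, the primal domain is unbounded, and no target accuracy is supplied. The proof shows that a single PDFP step can advance, on average, a whole family of guesses for $R$.

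## 1. Introduction.

We study the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(Bx).\tag{1.1}$$
Here $f$ is convex with $L$-Lipschitz gradient ($L>0$), $g:\mathbb R^r\to\mathbb R$ is convex and $G$-Lipschitz, and $B\in\mathbb R^{r\times d}$. We assume that a minimizer $x^*$ exists. We write $F^*=F(x^*)$ and $R=\|x_1-x^*\|$, where $x_1$ is the starting point.

An *oracle call* is one evaluation of $(f,\nabla f)$, of $g$ with a subgradient, or of $\mathrm{Prox}_{\sigma g^*}$, or one product with $B$ or $B^T$. Even when all constants are known, the best possible order of the error after $k$ calls is [Nem92, OX21]
$$\frac{LR^2}{k^2}+\frac{\|B\|GR}{k}.\tag{1.2}$$

### 1.1. Methods with a tuning constant.

Fix $\lambda>0$ with $\lambda\|B\|^2\le1$. Given a pair $(\bar x,\bar y)$, an affine function $l\le f$ and $\tau>0$, the *PDFP step* [LV11, CHZ13, DST15] is
$$y^+=\mathrm{Prox}_{\frac\lambda\tau g^*}\Big(\bar y+\tfrac\lambda\tau B\big(\bar x-\tau\nabla l-\tau B^T\bar y\big)\Big),\qquad x^+=\bar x-\tau\nabla l-\tau B^Ty^+.\tag{1.3}$$
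APDFP [Zhu25] obtains $(x_{k+1},y_{k+1})$ by applying (1.3) to $(x_k,y_k)$. It takes $\tau=\gamma_k/\theta_k$ and lets $l$ be the tangent of $f$ at $x_k^{\rm md}$, where
$$x_k^{\rm md}=(1-\theta_k)x_k^{\rm ag}+\theta_kx_k,\qquad x_{k+1}^{\rm ag}=(1-\theta_k)x_k^{\rm ag}+\theta_kx_{k+1}.$$
We use $\theta_1=1$ and $\theta_{k+1}^{-2}-\theta_{k+1}^{-1}=\theta_k^{-2}$, so that $0<\theta_k\le2/(k+1)$. Put
$$M=\lambda^{-1}I-BB^T\succeq0,\qquad \langle y,y'\rangle_M=\langle My,y'\rangle,\qquad D=\sup_{y\in\operatorname{dom}g^*}\|y-y_1\|_M.$$
If $y_1=0$ and $\lambda=\|B\|^{-2}$, then $D\le\|B\|G$. For a constant $\gamma_k=\gamma\le1/L$, Zhu's argument gives (Lemma 5.2)
$$F(x_{k+1}^{\rm ag})-F^*\le\frac{2R^2}{\gamma k^2}+2\gamma D^2.\tag{1.4}$$

The best step is $\gamma=\min\{1/L,R/(kD)\}$. Accordingly, the schedule $\gamma_k=1/(L+ck)$, $0<c<L$, of [Zhu25] should have $c\approx D/R$. Similar constants appear in APD [CLO14], AADMM [OCLP15] and Nesterov's smoothing [Nes05]. The auto-conditioned method of [LL24] estimates $L$ and $\|B\|$, but takes the dual diameter and the target accuracy as inputs. The $\mathcal O(1/k^2)$ rates proved for the APDFP iteration in [CSR26] require a strongly concave dual problem with known modulus.

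### 1.2. Methods that adapt to the distance.

In practice the ratio of primal and dual steps is adjusted by heuristics [ADH+21, Fer24]. Its adaptive selection is described as open in [LTSP23].

Running one copy of a method for each guess on a geometric grid, as in [RG22], costs a logarithmic factor. For subgradient methods, bisection reduces the loss to a doubly logarithmic factor [CH22], and D-adaptation removes it asymptotically [DM23]. With stochastic gradients an unbounded loss is unavoidable [CH24].

The expanding-ball scheme of [CLOZ19] has the optimal complexity at the accuracies it generates, but these can be far apart when the radius is doubled many times in a row. The anytime parameter-free methods of [JTZ26] assume a growth condition.

### 1.3. The question.

The experiments in [Zhu25] use $c=0$, and the resulting absence of tuning is presented as an advantage of APDFP. For $c=0$, however, the bound (1.4) does not tend to zero. This suggests the following question.

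> Using only $L$ and $\|B\|$, can one obtain at every $k$ the guarantee that APDFP would have with the best $c$?

The difficulty is that the primal domain is unbounded. In general there is no finite duality gap with which to check a guess for $R$.

We show that the answer is yes, up to an absolute constant (Theorem 3.1), and that no predetermined schedule achieves this (Theorem 3.5). To our knowledge, no earlier method attains (1.2) at all times, without a logarithmic loss, when neither $R$ nor a target accuracy is given.

### 1.4. Organization of the paper.

Section 2 describes the algorithm and Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

## 2. Algorithm.

To the step (1.3) we attach the quantities
$$\Delta=y^+-\bar y,\qquad v=\frac{\bar x-x^+}{\tau},\qquad\varphi=g(Bx^+-\tau M\Delta),$$
and the affine function
$$\ell(x)=l(x^+)+\varphi+\tau\langle\Delta,y^+\rangle_M+\langle v,x-x^+\rangle.\tag{2.1}$$
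This function is a minorant of $F$ (Lemma 5.1).

The inner routine tries to improve a point $z$. It receives a budget $m$ and a guess $\Gamma$ for $D$, and it maintains $N$ *copies*. Copy $i$ guesses that $R\le\rho_i$ and aims to decrease $F$ by $\delta\rho_i$, where $\delta=\Gamma/m$.

Each copy has two scores. A large $q_i$ shows that its guess or its target is wrong. A large $p_i$ shows that its aggregated point $z_i$ has reached the target. Each iteration takes one PDFP step, from a primal point averaged over the large radii and a dual point averaged over the small radii.

---

**Algorithm 1.** $\mathrm{Sweep}(z,m,\Gamma,N)$

Set $\delta=\Gamma/m$. For $i=1,\dots,N$ set
$$\rho_i=2^{-i}m\Gamma/L,\quad n_i=2^{\lfloor i/3\rfloor},\quad u_i=x_1,\quad\eta_i=y_1,\quad z_i=z,\quad T_i=2^iL,\quad p_i=q_i=0.$$

**While** $p_i+q_i<2$ for some $i$:

1. *Weights.* Let $\omega_i=2^{-\lfloor N(p_i+q_i)\rfloor}$ if $p_i+q_i<2$, and $\omega_i=0$ otherwise. Let $j$ be the least index with $\sum_{i\le j}\omega_i\ge\frac12\sum_i\omega_i$. Let $\alpha$ and $\beta$ be the probability vectors proportional to $\omega$ on $\{i\le j\}$ and on $\{i\ge j\}$, respectively.

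2. *Averages.* Set
$$\frac1{\bar\rho}=\sum_i\frac{\alpha_i}{\rho_i},\qquad\bar x=\bar\rho\sum_i\frac{\alpha_i}{\rho_i}u_i,\qquad\bar y=\sum_i\beta_i\eta_i,\qquad\tau=\frac{\bar\rho}\Gamma.$$

3. *Models.* For each $i$, renew the model $(a_i,l_i)$ if
   - (i) this is the first iteration, or $\omega$ differs from its value in the previous iteration; or
   - (ii) the model has served for $n_i$ iterations; or
   - (iii) $\|\bar x-a_i\|^2>n_i^2\bar\rho^2/m$.

   To renew it, set $a_i=\bar x$ and let $l_i$ be the tangent of $f$ at $\dfrac{T_iz_i+(n_i/\tau)a_i}{T_i+n_i/\tau}$.

4. *PDFP step.* Compute (1.3) and (2.1) with $l=\sum_i\beta_il_i$.

5. *Primal updates.* For each $i$ with $\alpha_i>0$, let $\varepsilon_i=\ell(u_i)-F(z)+3\delta\rho_i$. If $\varepsilon_i>0$, set
$$u_i\leftarrow u_i-\frac{\varepsilon_i}{\|v\|^2}v,\qquad q_i\leftarrow q_i+\frac{\varepsilon_i^2}{2\rho_i^2\|v\|^2}.$$
If $\varepsilon_i>0$ and $v=0$, set $q_i=\infty$ instead.

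6. *Dual updates.* For each $i$ with $\beta_i>0$, let
$$\pi_i=\frac{F(z)-l_i(x^+)-\varphi}{\tau}-\frac{\|x^+-\bar x\|^2}{2\tau^2}-\langle\Delta,\eta_i\rangle_M-\frac12\|\Delta\|_M^2-\frac{2\Gamma^2}m.$$
If $\pi_i>0$, copy $i$ *accepts* the step:
$$z_i\leftarrow\frac{T_iz_i+x^+/\tau}{T_i+1/\tau},\quad T_i\leftarrow T_i+\frac1\tau,\quad\eta_i\leftarrow\eta_i+\Delta,\quad p_i\leftarrow p_i+\frac{\pi_i}{\Gamma^2}.$$

**Return** $z_1,\dots,z_N$.

---

The outer loop keeps the best point $z$ found so far and an estimate $H$ of $D$. To *record* a point $x$ means to compute $F(x)$ and some $y\in\partial g(Bx)$, to set $H\leftarrow\max\{H,\|y-y_1\|_M\}$, and to replace $z$ by $x$ if $F(x)<F(z)$.

---

**Algorithm 2.** Tuning-free APDFP

Given $x_1,y_1,L,\lambda$, set $z=x_1$ and $H=0$. **For** stages $s=0,1,2,\dots$:

1. Set $m=2^s$, $\Gamma=4H$ and $N=2s$.
2. Run $m$ iterations of APDFP from $(x_1,y_1)$ with $\gamma=1/L$. For each dual iterate $y_k$, set $H\leftarrow\max\{H,\|y_k-y_1\|_M\}$. Record $x_{m+1}^{\rm ag}$.
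3. If $s\ge1$ and $\Gamma>0$, do the following eight times: call $\mathrm{Sweep}(z,m,\Gamma,N)$ and record the points it returns.

The output at any time is the current $z$.

---

**Remark 2.1. (Connection with other algorithms).** If $B=I$ and $\lambda=1$, then $M=0$ and Sweep is never called. Algorithm 2 then only runs Nesterov's accelerated gradient method with step $1/L$.

Several ingredients of Sweep are known:

- Step 5 is Polyak's step [Pol69], applied to a half-space produced by a proximal step as in [SS99].
- The geometric grid of target decreases appears in [RG22].
- Querying the median of multiplicative weights comes from noisy binary search [BZ74].
- Reusing a gradient for several steps is gradient sliding [Lan16].

The new ingredient is the averaging in step 2, which lets copies with different radii share one PDFP step (Lemma 5.3).

## 3. Convergence.

Below, $C$ denotes an absolute constant.

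**Theorem 3.1.** *At the end of stage $s$ of Algorithm 2, with $m=2^s$, at most $Cm$ oracle calls have been made, and*
$$F(z)-F^*\le\max\Big\{\frac{4LR^2}{m^2},\ \frac{24DR}{m},\ \frac{96D^2}{Lm^2}\Big\}.$$
*Consequently, at any time after stage $0$, if $k$ oracle calls have been made, then*
$$F(z)-F^*\le C\Big(\frac{LR^2}{k^2}+\frac{DR}{k}+\frac{D^2}{Lk^2}\Big).\tag{3.1}$$

The right side of (3.1) is at most a constant times (1.4), simultaneously for all $\gamma\in[1/(2Lk^2),1/L]$. This interval contains $1/(L+ck)$ for every $c\in[0,L]$, so the theorem answers the question of Section 1.3.

The last term of (3.1) is dominated by the second once $k\ge D/(LR)$. In the regime $D/R<L$ that corresponds to $c<L$, this holds for every $k$. If $G$ is known, as it is for $\ell_1$ and total variation penalties, the wait is only polylogarithmic in every regime.

**Corollary 3.2.** *Let $\Lambda=\|B\|G>0$ and $R>0$. Run Algorithm 2 with $y_1=0$, $\lambda=\|B\|^{-2}$, initial value $H=\Lambda$, and $N=2s+\lfloor m^{1/3}\rfloor$. Then*
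$$F(z)-F^*\le C\Big(\frac{LR^2}{k^2}+\frac{\Lambda R}{k}\Big)\qquad\text{for all }k\ge C\Big(1+\log_+^6\frac{\Lambda}{LR}\Big).$$

Constraints and a second nonsmooth term can be included.

**Corollary 3.3.** *Let $F=f+h+g\circ B$ have a minimizer, where $h$ is proper, convex and lower semicontinuous, and let $x_1\in\operatorname{dom}h$. Count evaluations of $h$ and $\mathrm{Prox}_{\tau h}$ as oracle calls. For the variant of Algorithm 2 given in the proof, Theorem 3.1 holds with $M=\lambda^{-1}I$.*

We next show that predetermined steps cannot give such a bound. Fix $L,b,G>0$, and consider all problems (1.1) with $\|B\|\le b$ and $x_1=0$.

**Definition 3.4.** A *$k$-step method with gradient weight $A$* builds vectors from $0\in\mathbb R^d$ and $0\in\mathbb R^r$. It may take arbitrary linear combinations and apply $\nabla f$, $B^T$, $\mathrm{Prox}_{\sigma g}$ and $\mathrm{Prox}_{\sigma g^*}$. It may apply $B$ at most $k$ times. Its output has the form
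$$x=-\sum_it_i\nabla f(\xi_i)-B^T\eta,\qquad t_i\ge0,\quad\sum_it_i=A,$$
where $\xi_i$ and $\eta$ are vectors it has built, and $A$ depends only on $k,L,b,G$.

We write $\mathrm{Err}(R)$ for the supremum of $F(x)-F^*$ over the problems that have a minimizer of norm at most $R$.

Unrolling the primal update shows that PDFP, APDFP, APD and AADMM, started at zero with any predetermined parameters, have this form.

**Theorem 3.5.** *Every $k$-step method with gradient weight $A$ satisfies, for all $R\ge0$,*
$$\mathrm{Err}(R)\ge\max\Big\{\frac{R^2}{4A+2/L},\ \frac{Ab^2G^2}{16(k+1)^2}\Big\}.\tag{3.2}$$
*In particular, for $R=bG/L$ or for $R=kbG/L$,*
$$\mathrm{Err}(R)\ge\frac{\sqrt k}{128}\Big(\frac{LR^2}{k^2}+\frac{bGR}{k}\Big).$$

**Remark 3.6. (Comparison with APDFP).** The order $\sqrt k$ is sharp. By (1.4), APDFP with $\gamma=1/(L\sqrt k)$ loses at most a factor $2\sqrt k$ on the whole range $R\ge bG/L$. On the same range, Algorithm 2 loses only a constant factor.

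**Remark 3.7. (Limitations).** The results concern oracle complexity. The constants are large, and we report no numerical experiments. Each iteration of Sweep uses $\mathcal O(N)$ vector operations, where $N=\mathcal O(\log k)$ in Theorem 3.1 and $N=\mathcal O(k^{1/3})$ in Corollary 3.2. Unlike APDFP, the algorithm uses function values and $\mathcal O(N)$ subgradients of $g$ per stage.

## 4. Conclusions.

The constant $c$ in APDFP reflects a trade-off shared by all methods whose gradient weights are nonnegative and fixed in advance. It is not a feature of problem (1.1). Sharing each PDFP step among many guesses for the distance to the solution gives the guarantee of the best $c$ at every time, up to an absolute constant, from $L$ and $\|B\|$ alone.

## 5. Appendix

**Lemma 5.1.** *For the step (1.3), the function (2.1) satisfies $\ell\le F$. Moreover,*
$$\langle Bx^+,y\rangle-g^*(y)\le\varphi+\tau\langle\Delta,y\rangle_M\quad\text{for all }y,\tag{5.1}$$
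$$\frac{\ell(\bar x)-l(x^+)-\varphi}{\tau}\ge\frac{\|v\|^2}2+\frac{\|x^+-\bar x\|^2}{2\tau^2}+\langle\Delta,\bar y\rangle_M+\frac12\|\Delta\|_M^2.\tag{5.2}$$

*Proof.* The point to which $B$ is applied in (1.3) equals $x^++\tau B^T\Delta$. The optimality condition of the proximal map therefore reads
$$w:=Bx^+-\tau M\Delta\in\partial g^*(y^+),$$
that is, $y^+\in\partial g(w)$. Since $v=\nabla l+B^Ty^+$ and $\varphi=g(w)$,
$$\ell(x)=l(x)+g(w)+\langle y^+,Bx-w\rangle\le f(x)+g(Bx).$$
Inequality (5.1) is Fenchel's inequality $\langle w,y\rangle-g^*(y)\le g(w)$. The left side of (5.2) equals $\langle\Delta,y^+\rangle_M+\|v\|^2$, which exceeds the right side by $\frac12\|\Delta\|_M^2$. ∎

The next lemma is the energy estimate of [Zhu25], summed for a constant step. It implies (1.4).

**Lemma 5.2.** *For APDFP with constant $\gamma\le1/L$ and any $y\in\partial g(Bx_{k+1}^{\rm ag})$,*
$$F(x_{k+1}^{\rm ag})-F^*\le\frac{2R^2}{\gamma k^2}+\frac\gamma2\max_{i\le k}\|y_i-y\|_M^2.$$

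*Proof.* Put $Q_i=f(x_i^{\rm ag})+\langle Bx_i^{\rm ag},y\rangle-g^*(y)-F^*$. In iteration $i$, convexity and smoothness of $f$ give
$$Q_{i+1}\le(1-\theta_i)Q_i+\theta_i\big[l(x_{i+1})+\langle Bx_{i+1},y\rangle-g^*(y)-F^*\big]+\frac{L\theta_i^2}2\|x_{i+1}-x_i\|^2.$$
By (5.1) and $\ell(x^*)\le F^*$, the bracket is at most $\langle v,x_{i+1}-x^*\rangle+\tau\langle\Delta,y-y_{i+1}\rangle_M$. Expand both inner products into squares, and use $\tau=\gamma/\theta_i$ and $\gamma L\le1$. This gives
$$\frac{Q_{i+1}}{\theta_i^2}\le\frac{1-\theta_i}{\theta_i^2}Q_i+\frac{\|x_i-x^*\|^2-\|x_{i+1}-x^*\|^2}{2\gamma}+\frac{\gamma}{2\theta_i^2}\big(\|y_i-y\|_M^2-\|y_{i+1}-y\|_M^2\big).$$
Sum over $i\le k$. The terms in $Q_i$ telescope. Since $\theta_i^{-2}$ increases, the last terms sum to at most $\frac\gamma2\theta_k^{-2}\max_{i\le k}\|y_i-y\|_M^2$. Finally, $Q_{k+1}=F(x_{k+1}^{\rm ag})-F^*$ and $\theta_k\le2/k$. ∎

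The next three lemmas concern one call of Sweep. For a given iteration, let $\dot p_i,\dot q_i\ge0$ be the increments of the scores, and put
$$S=\sum_i\alpha_i\dot q_i+\sum_i\beta_i\dot p_i.$$

**Lemma 5.3.** *In every iteration, $S\ge1/m$.*

*Proof.* For $\alpha_i>0$ we have
$$\Gamma^2\dot q_i\ge\frac{\Gamma\varepsilon_i}{\rho_i}-\frac{\|v\|^2}2.$$
This is clear if $\varepsilon_i\le0$ or $v=0$, and otherwise it is the arithmetic–geometric mean inequality. The numbers $\bar\rho\alpha_i/\rho_i$ sum to one and $\ell$ is affine, so
$$\Gamma^2\sum_i\alpha_i\dot q_i\ge\frac{\ell(\bar x)-F(z)}\tau+\frac{3\Gamma^2}m-\frac{\|v\|^2}2.$$
For $\beta_i>0$ we have $\Gamma^2\dot p_i\ge\pi_i$, and $\pi_i$ is affine in $(l_i,\eta_i)$. Hence
$$\Gamma^2\sum_i\beta_i\dot p_i\ge\frac{F(z)-l(x^+)-\varphi}\tau-\frac{\|x^+-\bar x\|^2}{2\tau^2}-\langle\Delta,\bar y\rangle_M-\frac12\|\Delta\|_M^2-\frac{2\Gamma^2}m.$$
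Add the two inequalities and apply (5.2). ∎

**Lemma 5.4.** *Sweep stops after at most $9m+2N^2$ iterations, and renews at most $135m+13N^3$ models.*

*Proof.* **Step 1: (Iterations).** Call an iteration *quiet* if its updates leave the vector $\omega$ unchanged. Every other iteration increases one of the $N$ integers $\min\{\lfloor N(p_i+q_i)\rfloor,2N\}$. So at most $2N^2$ iterations are not quiet.

Let $\psi$ be the piecewise linear function with $\psi(n)=2^{-n}$ at the integers, and let
$$W=\sum_{i:\,\omega_i>0}\psi\big(N(p_i+q_i)\big).$$
Then $W$ starts at $N$, never increases, and satisfies $W\le\sum_i\omega_i$. After a quiet iteration some weight is still positive, so $W>4^{-N}$.

By the choice of $j$, both $\alpha_i$ and $\beta_i$ are at most $2\omega_i/\sum_n\omega_n$. In a quiet iteration, the argument of each term of $W$ stays in an interval on which $\psi$ has slope $-\omega_i/2$. So $W$ decreases by
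$$\frac N2\sum_i\omega_i(\dot p_i+\dot q_i)\ge\frac N4S\sum_i\omega_i\ge\frac N4SW.$$
Thus $W$ is multiplied by at most $e^{-NS/4}$, and
$$\sum_{\rm quiet}S\le\frac4N\ln(N4^N)\le12\ln2<9.\tag{5.3}$$
By Lemma 5.3, there are at most $9m$ quiet iterations.

**Step 2: (Renewals).** For copy $i$, rule (i) applies at most $1+2N^2$ times, and rule (ii) at most $(9m+2N^2)/n_i$ times.

Suppose a model is replaced under rule (iii) alone. Then it has served for fewer than $n_i$ iterations, all of them quiet, so $\alpha$ and $\bar\rho$ were constant. In one such iteration, each $u_n$ moves by the squared distance $2\rho_n^2\dot q_n$. By Jensen's inequality, $\bar x$ moves by a squared distance of at most
$$2\bar\rho^2\sum_n\alpha_n\dot q_n\le2\bar\rho^2S.$$
Rule (iii) and the Cauchy–Schwarz inequality now give $n_i^2/m<2n_i\sum S$, where the sum is over the lifetime of the model. The lifetimes of the models of copy $i$ are disjoint. By (5.3), there are at most $18m/n_i$ such renewals.

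Since $\sum_{i\ge1}1/n_i=5$, the total number of renewals is at most
$$N(1+2N^2)+5(27m+2N^2)\le135m+13N^3.\qquad∎$$

**Lemma 5.5.** *Suppose that $R\le\rho_i$ and $F(z)-F^*\ge3\delta\rho_i$. Suppose also that, for the returned point $z_i$, some $y\in\partial g(Bz_i)$ satisfies $\|y-y_1\|_M\le\Gamma$. Then $F(z_i)\le F(z)-\delta\rho_i$.*

*Proof.* **Step 1: (The primal score).** Since $\ell\le F$, each set $\{x:\ell(x)\le F(z)-3\delta\rho_i\}$ contains $x^*$. So the case $\varepsilon_i>0$, $v=0$ does not occur, and step 5 projects $u_i$ onto this set. Each projection reduces $\|u_i-x^*\|^2$ by at least $2\rho_i^2\dot q_i$. Hence $q_i\le R^2/(2\rho_i^2)\le1/2$ throughout, and $p_i\ge3/2$ at termination.

**Step 2: (The smooth term).** Consider one model $(a_i,l_i)$. Let $T^\circ,z^\circ$ be the values of $T_i,z_i$ when it is created, and $T',z'$ their values at the end of its lifetime. By rule (i), $\tau$ is constant during this time.

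Put $\mu=n_i/\tau$. Let $x_1^+,\dots,x_n^+$ be the points that copy $i$ accepts during the lifetime, so that $n\le n_i$. Put
$$\xi_t=\frac{T^\circ z^\circ+\mu x_t^+}{T^\circ+\mu}.$$
This point differs from the point of tangency of $l_i$ by $\mu(x_t^+-a_i)/(T^\circ+\mu)$. Smoothness, $l_i\le f$ and $T^\circ\ge2^iL$ give
$$(T^\circ+\mu)f(\xi_t)\le T^\circ f(z^\circ)+\mu\,l_i(x_t^+)+2^{-i-1}\mu^2\|x_t^+-a_i\|^2.$$
We also have
$$T'z'=\Big(1-\frac n{n_i}\Big)T^\circ z^\circ+\sum_{t=1}^n\frac{T^\circ+\mu}{n_i}\,\xi_t,$$
where the coefficients are nonnegative and sum to $T'$. By convexity,
$$T'f(z')\le T^\circ f(z^\circ)+\sum_{t=1}^n\Big[\frac{l_i(x_t^+)}\tau+\frac{2^{-i-1}n_i}{\tau^2}\|x_t^+-a_i\|^2\Big].$$
By rule (iii), $\|x_t^+-a_i\|^2\le2\|x_t^+-\bar x_t\|^2+2n_i^2\tau^2\Gamma^2/m$. Moreover $2^{-i}n_i\le1/2$ and $2^{-i}n_i^3\le1$.

Now sum over all models of copy $i$. From here on, let $t$ range over all the steps that this copy accepts, and let $\nu$ be their number. Write $l_{i,t}$ and $\eta_{i,t}$ for the values used to compute $\pi_i$ at step $t$. At termination,
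$$T_if(z_i)\le2^iLf(z)+\sum_t\Big[\frac{l_{i,t}(x_t^+)}{\tau_t}+\frac{\|x_t^+-\bar x_t\|^2}{2\tau_t^2}+\frac{\Gamma^2}m\Big].\tag{5.4}$$

**Step 3: (The nonsmooth term).** We have $T_i=2^iL+\sum_t1/\tau_t$ and $T_iz_i=2^iLz+\sum_tx_t^+/\tau_t$. Also $g(Bz_i)=\langle Bz_i,y\rangle-g^*(y)$. Fenchel's inequality and (5.1) give
$$T_i\,g(Bz_i)\le2^iL\,g(Bz)+\sum_t\Big[\frac{\varphi_t}{\tau_t}+\langle\Delta_t,y\rangle_M\Big].\tag{5.5}$$
Add (5.4) and (5.5), and substitute the definition of $\pi_i$:
$$T_i\big(F(z_i)-F(z)\big)\le-\Gamma^2p_i-\frac{\nu\Gamma^2}m+\sum_t\Big[\langle\Delta_t,y-\eta_{i,t}\rangle_M-\frac12\|\Delta_t\|_M^2\Big].$$
The last summand equals $\frac12\|y-\eta_{i,t}\|_M^2-\frac12\|y-\eta_{i,t}-\Delta_t\|_M^2$. So the sum telescopes, and it is at most $\frac12\|y-y_1\|_M^2\le\Gamma^2/2$. With $p_i\ge3/2$ we obtain
$$T_i\big(F(z_i)-F(z)\big)\le-\frac{\Gamma^2}m(m+\nu).$$

Copy $i$ accepts a step only when $i\ge j$. In that case $\bar\rho\ge\rho_j\ge\rho_i$, so $1/\tau_t\le\Gamma/\rho_i$. Since $2^iL=m\Gamma/\rho_i$, it follows that $T_i\le(m+\nu)\Gamma/\rho_i$. Therefore $F(z_i)-F(z)\le-\Gamma\rho_i/m=-\delta\rho_i$. ∎

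**Proof of Theorem 3.1.**

**Step 1: (Cost).** An iteration of APDFP or of Sweep uses a bounded number of oracle calls, apart from renewals, which use one call each. By Lemma 5.4, stage $s$ uses $\mathcal O(m+N^3)=\mathcal O(2^s)$ calls, including those for recording. Summing over the stages gives the stated cost.

It follows that after $k$ calls, the last completed stage has $m\ge k/C$. Since $F(z)$ never increases, (3.1) follows from the first estimate of the theorem.

**Step 2: (Convergence rate).** Let $e_s$ and $H_s$ be the values of $F(z)-F^*$ and $H$ at the end of stage $s$. Subgradients of $g$ and outputs of $\mathrm{Prox}_{\sigma g^*}$ lie in $\operatorname{dom}g^*$, so $H_s\le D$. It suffices to prove by induction that
$$e_s\le E_s:=\max\Big\{\frac{4LR^2}{m^2},\ \frac{24H_sR}m,\ \frac{96H_s^2}{Lm^2}\Big\},\qquad m=2^s.$$
By Lemma 5.2, from the end of step 2 of stage $s$ onward,
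$$F(z)-F^*\le\frac{2LR^2}{m^2}+\frac{2H_s^2}L.\tag{5.6}$$
This gives $e_0\le E_0$. For $s\ge1$ there are three cases.

*Case A: $R\ge mH_s/L$.* Then (5.6) gives $e_s\le4LR^2/m^2$.

*Case B: $R<mH_s/L$ and $H_s>2H_{s-1}$.* Then
$$e_s\le E_{s-1}=\max\Big\{\frac{16LR^2}{m^2},\ \frac{48H_{s-1}R}m,\ \frac{384H_{s-1}^2}{Lm^2}\Big\}\le E_s,$$
where we used $16LR^2/m^2\le16H_sR/m$.

*Case C: $R<mH_s/L$ and $H_s\le2H_{s-1}$.* Here $0<2H_s\le\Gamma\le4H_s$. So Sweep is called, and the subgradient hypothesis of Lemma 5.5 holds for every point it returns.

Let $e=F(z)-F^*$ at the start of one call. By (5.6), $e\le\Gamma^2/L=2\delta\rho_1$. Suppose that $e>6\delta\max\{R,\rho_N\}$, and let $i$ be the least index with $3\delta\rho_i\le e$. This index exists and is at least $2$, so $e<3\delta\rho_{i-1}=6\delta\rho_i$. In particular $R<\rho_i$. By Lemma 5.5, the call reduces the error to at most $e-\delta\rho_i\le5e/6$.

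Since $(5/6)^8<1/4$, the eight calls give
$$e_s\le\max\{6\delta R,\ 6\delta\rho_N,\ e_{s-1}/4\}.\tag{5.7}$$
Now $6\delta R\le24H_sR/m$. From $N\ge2s$ we get $6\delta\rho_N\le6\Gamma^2/(Lm^2)\le96H_s^2/(Lm^2)$. Finally, $e_{s-1}\le E_{s-1}\le4E_s$. Hence $e_s\le E_s$. ∎

**Proof of Corollary 3.2.** Since $D\le\Lambda$, we have $H_s=\Lambda$ for all $s$. We still have $N\ge2s$ and $N^3=\mathcal O(m)$, so the preceding proof gives (3.1) with $\Lambda$ in place of $D$. This proves the claim when $R\ge\Lambda/L$.

Let $R<\Lambda/L$. Then Case C holds at every stage $s\ge1$, with $\Gamma=4\Lambda$. The smallest radius
$$\rho_N=2^{-\lfloor m^{1/3}\rfloor}\,\frac{4\Lambda}{Lm}$$
decreases with $s$. Let $s_0\ge1$ be the first stage at which it is at most $R$. Then $2^{s_0}=\mathcal O(1+\log^3(\Lambda/(LR)))$.

Optimality of $x^*$ gives $\|\nabla f(x^*)\|\le\Lambda$, so
$$e_{s_0-1}\le F(x_1)-F^*\le LR^2/2+2\Lambda R\le3\Lambda R.$$
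By (5.7) and induction, $e_s\le\Lambda R\max\{24\cdot2^{-s},\,4^{s_0-s}\}$ for $s\ge s_0$. Hence $e_s\le24\Lambda R/2^s$ for $s\ge2s_0$. Stage $2s_0$ is complete after $\mathcal O(4^{s_0})$ calls. ∎

**Proof of Corollary 3.3.** Let $M=\lambda^{-1}I$. We make two changes to the algorithm.

First, in Sweep, replace the step by the following one, which is of the type used in [LP17]:
$$x^+=\mathrm{Prox}_{\tau h}(\bar x-\tau\nabla l-\tau B^T\bar y),\qquad y^+=\mathrm{Prox}_{\frac\lambda\tau g^*}\big(\bar y+\tfrac\lambda\tau Bx^+\big).$$
Keep $\Delta=y^+-\bar y$ and formula (2.1), but take
$$v=\frac{\bar x-x^+}\tau+B^T\Delta,\qquad\varphi=h(x^+)+g(w),\qquad w=Bx^+-\tau M\Delta.$$
Then $y^+\in\partial g(w)$ and $\zeta:=v-\nabla l-B^Ty^+\in\partial h(x^+)$. Therefore
$$\ell(x)=l(x)+h(x^+)+\langle\zeta,x-x^+\rangle+g(w)+\langle y^+,Bx-w\rangle\le F(x).$$

Inequality (5.1) holds with $h(x^+)$ added on the left. In (5.2), the left side minus the right side now equals $\frac12(\lambda^{-1}\|\Delta\|^2-\|B^T\Delta\|^2)\ge0$. By convexity of $h$, (5.5) holds with $h+g\circ B$ in place of $g\circ B$. Lemmas 5.3–5.5 use no other property of the step.

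Second, replace step 2 of Algorithm 2. Define
$$\tilde g(w)=\max_y\Big\{\langle w,y\rangle-g^*(y)-\frac1{2L}\|y-y_1\|_M^2\Big\}.$$
Then $\tilde g\le g$, and $g(w)\le\tilde g(w)+\|y-y_1\|_M^2/(2L)$ for $y\in\partial g(w)$. The gradient of $\tilde g$ is one proximal map of $g^*$, and $f+\tilde g\circ B$ has a $2L$-Lipschitz gradient [Nes05].

Run $2m$ accelerated proximal gradient iterations from $x_1$ on $\tilde F=(f+\tilde g\circ B)+h$, and record the result $x$. The standard estimate [Tse08] is
$$\tilde F(x)-\tilde F(u)\le\frac{4L\|x_1-u\|^2}{(2m+1)^2}\quad\text{for all }u\in\operatorname{dom}h.$$
Taking $u=x^*$ yields (5.6). The proof of Theorem 3.1 now applies unchanged. ∎

**Proof of Theorem 3.5.** The two instances are a Huber function, as in [DT14], and the usual chain construction, as in [OX21]. Here the chain is started at its minimizer.

**Step 1: (Small weight).** Let $d=r=1$, $B=0$, $g=0$ and $\kappa=R/(2A+1/L)$. Let $f=0$ on $(-\infty,-R]$, and $f'(x)=\min\{\kappa,L(x+R)\}$ for $x\ge-R$.

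Since $0\le f'\le\kappa$, the output satisfies $x\ge-A\kappa$, that is, $x+R\ge\kappa(A+1/L)$. Hence
$$F(x)-F^*=\kappa(x+R)-\frac{\kappa^2}{2L}\ge\kappa^2\Big(A+\frac1{2L}\Big)=\frac{R^2}{4A+2/L}.$$

**Step 2: (Large weight).** Let $d=r=n=k+1$, with unit vectors $\mathbf e_i$ and all-ones vector $\mathbf 1$. Define $B$ by $B^T\mathbf e_i=\frac b2(\mathbf e_i-\mathbf e_{i+1})$, where $\mathbf e_{n+1}=0$. Then $\|B\|\le b$, $B^T\mathbf 1=\frac b2\mathbf e_1$ and $B\mathbf 1=\frac b2\mathbf e_n$. Take
$$g=G\|\cdot\|,\qquad f(x)=-\frac{G}{2\sqrt n}\langle\mathbf 1,Bx\rangle=-\frac{bG}{4\sqrt n}\langle\mathbf e_1,x\rangle.$$
Then $F(x)\ge\frac G2\|Bx\|$. So $0$ is a minimizer, and the instance is admissible for every $R\ge0$.

The proximal maps of $g$ and $g^*$ multiply their argument by a scalar. By induction, after $t\le k$ products with $B$, all dual vectors lie in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_t)$ and all primal vectors lie in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{t+1})$. Thus $\langle B^T\eta,\mathbf 1\rangle=\frac b2\langle\eta,\mathbf e_n\rangle=0$, and the output satisfies $\langle x,\mathbf 1\rangle=AbG/(4\sqrt n)$.

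On the other hand, $\mathbf 1=B^T\zeta$ for $\zeta=\frac2b(1,2,\dots,n)^T$, and $\|\zeta\|\le2n^{3/2}/b$. Therefore
$$F(x)-F^*\ge\frac G2\|Bx\|\ge\frac G2\,\frac{\langle x,\mathbf 1\rangle}{\|\zeta\|}\ge\frac{Ab^2G^2}{16n^2}.$$
This proves (3.2).

**Step 3: (The loss).** Write $\Psi(R)=LR^2/k^2+bGR/k$.

If $LA\ge k^{3/2}$, take $R=bG/L$. Then $\Psi(R)\le2b^2G^2/(Lk)$, and
$$\frac{\mathrm{Err}(R)}{\Psi(R)}\ge\frac{LAk}{32(k+1)^2}\ge\frac{\sqrt k}{128}.$$

Otherwise take $R=kbG/L$. Then $\Psi(R)=2b^2G^2/L$, and
$$\frac{\mathrm{Err}(R)}{\Psi(R)}\ge\frac{k^2}{8LA+4}\ge\frac{\sqrt k}{12}.\qquad∎$$
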